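\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{df}{Definition}
\newtheorem{tm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{pr}{Proposition}
\newtheorem{am}{Assumption}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mean}{\operatorname{mean}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{Causal Discovery in Skew Acyclic Models over Finite Groups: Two Symbols Are the Only Exception}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEcompsoctitleabstractindextext{%
\begin{abstract}
In the binary exclusive-or skew acyclic model (BExSAM), Inazumi et al.\ recognize a sink by the fact that its conditional law, given all other variables, is always the same up to a permutation. This criterion can fail for binary variables. We prove that two is the only alphabet size for which it fails. For additive noise on any finite abelian group with at least three elements, it holds for all graphs, mechanisms and noise strengths, provided that in each noise law the product of the largest and smallest probabilities exceeds the square of the second largest. On two symbols this is exactly the skewness assumption of BExSAM. The criterion also holds whenever each noise law avoids a null set that depends on the group alone, and we determine this set exactly for three symbols. A quantitative version yields an algorithm that recovers a model with $d$ variables and at most $s$ parents per variable from $e^{O(s)}\log d$ samples, in polynomial time for fixed $s$. It needs no faithfulness and no relation between different noises. This form of the sample size is optimal.
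\end{abstract}}

\maketitle
\IEEEdisplaynotcompsoctitleabstractindextext

\section{Introduction}

\IEEEPARstart{C}{onditional} independence determines a causal directed acyclic graph (DAG) only up to Markov equivalence, and only under an assumption such as faithfulness~\cite{SGS}. Restricting the way in which noise enters the structural equations can single out one graph. For continuous variables this is achieved by linear non-Gaussian models~\cite{Shimizu} and by nonlinear additive noise models~\cite{Hoyer}.

For binary variables, Inazumi et al.~\cite{Inazumi} proposed BExSAM, in which each variable is an arbitrary Boolean function of its parents, flipped with a probability between $0$ and $1/2$. Their main theorem states that a variable is a sink if and only if its conditional probability of being $1$, given all the others, takes only values $q$ and $1-q$ for a fixed $q$. The statement is attractive because its only hypothesis concerns each noise separately. It is not correct in this generality, however: a coincidence among three flip probabilities can make a root look like a sink (Example~1).

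Larger alphabets offer many more possible coincidences, and the identifiability results known for them concern two variables or place conditions on the model as a whole. Our objective is to show that a theorem of the form proposed in~\cite{Inazumi} is nevertheless true on every larger alphabet. We extend skewness to an explicit inequality on a single noise law. On three or more symbols this inequality excludes false sinks, however the mechanisms and the noise strengths are chosen. We also prove that the gap between sinks and other variables is visible in small marginal tables and does not shrink as the number of variables grows.

Section~2 discusses earlier work. Section~3 defines the model and characterizes its sinks. Section~4 gives the algorithm, and Section~5 evaluates the sample size that it needs. Proofs are in the appendices.

\section{Related Work}

Peters, Janzing and Sch\"olkopf~\cite{PJS} introduced discrete additive noise models and showed that a reversible bivariate model must satisfy additional equations on its parameters. Suzuki et al.~\cite{Suzuki} studied bivariate reversibility for injective mechanisms and prime-power moduli. Their multivariate algorithm sets the reversible cases aside. Figueiredo and Oliveira~\cite{FO} considered conditional tables whose rows are permutations of one another, and proved that reversible pairs form a null set. A recent survey is~\cite{Ni}.

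Peters et al.~\cite{IFMOC} pass from two variables to many by requiring that suitable conditional bivariate models be identifiable. This is a hypothesis on conditional laws of the causes, which depend on the rest of the model. Conditioning can make a cause exactly uniform even when all noises are skew, as it does in Example~1. Our proof allows this and shows that on three or more symbols it cannot produce a false sink. To our knowledge, no earlier theorem for these models covers all mechanisms and all numbers of variables under a condition on each noise law alone.

Regarding estimation, the algorithm of~\cite{Inazumi} uses the full table of $2^d$ frequencies. Gao and Aragam~\cite{GA} learn discrete DAGs without faithfulness from $O(d^2r\log^3d)$ samples, where $r$ is the depth, assuming that certain conditional entropies increase along the graph. Wocjan, Janzing and Beth~\cite{WJB} showed that marginals on $2s+1$ variables suffice for in-degree $s$ when the causal order is known. We use marginals of the same size to find the order as well.

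Some of our tools are borrowed. Repeated removal of a sink is the strategy of~\cite{Mooij,Inazumi}. Detecting a prediction error by correlating it with the individual terms of a log conditional probability is an idea from the learning of Markov random fields~\cite{HKM,KM}. The lower bound is a standard use of Fano's inequality, as in~\cite{GH}.

\section{Proposed Model}

\subsection{Skew Acyclic Models over a Group}

Let $G$ be an abelian group with $m\ge2$ elements. A \emph{noise law} is a probability distribution on $G$ with full support.

\begin{df}\label{df:model}
An \emph{additive noise model} on $G$ consists of equations
\[
x_k=f_k(x_1,\dots,x_{k-1})+e_k\qquad(k=1,\dots,d),
\]
where the $f_k:G^{k-1}\to G$ are arbitrary functions and the $e_k$ are jointly independent, with noise laws $\nu_k$.
\end{df}

The causal order $1,\dots,d$ is unknown to the observer. If $f_k$ depends on $x_j$, then $x_j$ is a \emph{parent} of $x_k$ and $x_k$ is a \emph{child} of $x_j$. A \emph{sink} is a variable without children. Unlike~\cite{Inazumi}, we count isolated variables as sinks. The choice $G=\mathbb Z_m$ gives the modular model of~\cite{PJS,Suzuki}, and $G=\mathbb Z_2^b$ gives exclusive-or noise on words of $b$ bits.

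Write $\nu_{(1)}\ge\dots\ge\nu_{(m)}$ for the sorted probabilities of a law $\nu$.

\begin{am}[Skewness]\label{am:skew}
Every noise law $\nu$ of the model is \emph{skew}, which means that
\begin{equation}\label{eq:skew}
\nu_{(1)}\,\nu_{(m)}>\nu_{(2)}^{\,2}.
\end{equation}
\end{am}

For $m=2$, inequality~\eqref{eq:skew} says that the flip probability is not $1/2$, so the model is exactly BExSAM. For every $m$ it includes the \emph{symmetric} laws, which give an error probability $p\in(0,1-1/m)$ in equal shares to the nonzero elements. It also includes any other positive way of sharing the error probability, once $p$ is small enough.

\smallskip\noindent\textbf{Example 1.} Fix $t>1$ and let
\[
x_1=e_1,\quad x_2=x_1+e_2,\quad
x_3=\begin{cases}x_1+e_3&(x_2=0),\\ e_3&(x_2\ne0).\end{cases}
\]
Listing the element $0$ first, take
\begin{gather*}
\nu_1\propto(t^{-1},1,\dots,1),\qquad \nu_2\propto(t,1,\dots,1),\\
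\nu_3\propto(t,1,\dots,1,t^{-1}).
\end{gather*}
Given $x_2=0$, the variable $x_1$ is uniform, so its law given $x_2=0$ and $x_3$ is a permutation of $\nu_3$. Given $x_2=y\ne0$ and any $x_3$, it has weight $t$ at $y$, weight $t^{-1}$ at $0$, and weight $1$ elsewhere. This is again a permutation of $\nu_3$, although $x_1$ has two children.

For $m=2$ and $t=2$, this is a BExSAM with $f_1=1$ and flip probabilities $1/3,1/3,1/5$. Every conditional probability of $x_1$ given $(x_2,x_3)$ is $1/5$ or $4/5$, contrary to Theorem~1 of~\cite{Inazumi}. For $m\ge3$, the law $\nu_3$ is not skew, since it satisfies~\eqref{eq:skew} with equality.

\subsection{Characterization}

Let $X_k$ denote all variables other than $x_k$. As in~\cite{Inazumi}, an assignment $X_k=V_k$ is called a \emph{selection}. The following is our main result.

\begin{tm}\label{tm:main}
Let $m\ge3$. Suppose that $\nu_k$ is not uniform and that every child of $x_k$ has a skew noise law; under Assumption~\ref{am:skew} this holds for all $k$. Then the following conditions are equivalent.
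\begin{enumerate}
\item $x_k$ is a sink.
\item There is a law $\lambda$ such that $P(x_k=\cdot\mid X_k=V_k)$ is a permutation of $\lambda$ for every selection $X_k=V_k$.
\end{enumerate}
\end{tm}
Proof. See Appendices~\ref{ap:step} and~\ref{ap:main}.\hfill$\Box$

\smallskip
Example~1 shows that both $m\ge3$ and the strictness of~\eqref{eq:skew} are needed, the latter for every $m\ge3$. On the other hand, most laws that are not skew are harmless too. Call a law on three symbols \emph{geometric} if $\nu_{(1)}\nu_{(3)}=\nu_{(2)}^2$.

\begin{tm}\label{tm:classes}
Suppose that $\nu_k$ is not uniform. Conditions 1 and 2 of Theorem~\ref{tm:main} are equivalent whenever the noise laws of the children of $x_k$ all belong to one of the following classes.
\begin{itemize}
\item[(a)] For $m\ge3$, the laws that are skew or lie outside a set $\mathcal E(G)$ depending on $G$ alone. This set is a finite union of hypersurfaces $\prod_a\nu(a)^{n_a}=1$, where the integers $n_a$ have sum zero and are not all zero.
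\item[(b)] For $m=3$, all laws that are not geometric.
\item[(c)] For $m=2$, any class of nonuniform laws in which no value of $\ln(\nu_{(1)}/\nu_{(2)})$ is twice another.
\end{itemize}
\end{tm}
Proof. See Appendices~\ref{ap:step} and~\ref{ap:main}.\hfill$\Box$

\smallskip
Part~(a) is stronger than a statement about almost all parameters of a fixed model. Each noise law is checked by itself against one finite list of equations, whatever the value of $d$. The laws may therefore be equal, or be tuned to one another in any way. No such statement holds for $m=2$, because every class of full measure contains the three laws of Example~1 for some $t$. Part~(c) comes from the same proof and is included for comparison. The next example shows that part~(b) is exact.

\smallskip\noindent\textbf{Example 2.} On $\mathbb Z_3$, take $t>1$, $\nu_1\propto(1,t,1)$, $\nu_2\propto(1,t,t^2)$ and $x_2=\mathbf 1[x_1=2]+e_2$. With rows indexed by $x_1$, the joint law is proportional to
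\[
\begin{pmatrix}1&t&t^2\\ t&t^2&t^3\\ t^2&1&t\end{pmatrix}.
\]
Every column is proportional to a translate of $\nu_2$. Thus $x_1$ satisfies condition~2, and an additive noise model exists in the reverse direction. The law $\nu_1$ is a translate of a symmetric law. Since every permutation of $\mathbb Z_3$ is affine, relabeling $x_2$ gives such an example for every nonuniform geometric law.

\smallskip
We call a set of noise laws \emph{admissible} if it is contained in one of the classes of Theorem~\ref{tm:classes}. Recognition of sinks then gives identifiability, with no assumption on the competing model.

\begin{pr}\label{pr:unique}
Suppose that the noise laws of a model form an admissible set. Any additive noise model on $G$ with the same distribution, in any causal order and with any noise laws, has the same DAG and the same functions $f_k$ up to additive constants.
\end{pr}
Proof. See Appendix~\ref{ap:main}.\hfill$\Box$

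\smallskip
Condition~2 involves $m^{d-1}$ selections. We now replace it by a condition on few variables. Suppose that each variable has at most $s\ge1$ parents. A \emph{candidate} $(k,S,g)$ consists of an index $k$, a set $S\not\ni k$ of at most $s$ indices, and a function $g:G^S\to G$. Its \emph{residual} is $r=x_k-g(x_S)$, and its \emph{discrepancy} is
\begin{equation}\label{eq:gamma}
\Gamma(k,S,g)=\max_{T\not\ni k,\ |T|\le s}
\big\|P_{r,\,x_{S\cup T}}-P_r\otimes P_{x_{S\cup T}}\big\|_1 .
\end{equation}
Here $P_z$ denotes the law of $z$.

\begin{tm}\label{tm:local}
Let $\N$ be a compact admissible set, and let $\varepsilon>0$ be the smallest probability occurring in its members. There is a constant $c>0$, depending only on $\N$, with the following property. Consider a model with noise laws in $\N$ and at most $s$ parents per variable, and a candidate whose residual takes each value with probability at least $\varepsilon/2$.
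\begin{enumerate}
\item If $x_k$ is a sink and $f_k-g$ is constant, then $\Gamma(k,S,g)=0$.
\item In every other case, $\Gamma(k,S,g)\ge c\,\varepsilon^{3s}$.
\end{enumerate}
\end{tm}
Proof. See Appendix~\ref{ap:local}.\hfill$\Box$

\smallskip
The bound depends neither on $d$ nor on the number of children of $x_k$. For $m\ge3$, one may take for $\N$ the symmetric laws with error probability in any closed subinterval of $(0,1-1/m)$.

\section{Proposed Algorithms}

\subsection{Problem Setting}

We observe $n$ independent samples of a model on $d\ge2$ variables that satisfies the hypotheses of Theorem~\ref{tm:local}. The indices are in arbitrary order. The algorithm is given $s$ and $\varepsilon$, but not $\N$. It must return a causal order and all functions $f_k$ up to additive constants, and hence the DAG.

\subsection{Outline of Proposed Algorithm}

Fig.~\ref{fig:alg} gives the procedure. A hat denotes an empirical quantity, and $\hat\Gamma_R$ is the empirical version of~\eqref{eq:gamma} with $T$ restricted to subsets of $R$. Ties are broken arbitrarily.

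\begin{figure}[t]
\centering
\begin{tabular}{l}
\hline
input: $n$ samples, $s$ and $\varepsilon$.\\
1. tabulate every set of at most $2s+1$ variables.\\
2. $R:=\{1,\dots,d\}$.\\
3. while $R\ne\emptyset$ do\\
4. \quad for all $k\in R$ and $S\subseteq R\setminus\{k\}$ with $|S|\le s$,\\
\qquad\ form the candidate $(k,S,\hat g_{k,S})$ by \eqref{eq:g}.\\
5. \quad discard those with $\min_a\hat P(r=a)<3\varepsilon/4$.\\
6. \quad choose a remaining candidate with least $\hat\Gamma_R$.\\
7. \quad record $(k,\hat g_{k,S})$ and remove $k$ from $R$.\\
8. end\\
output: the recorded pairs in reverse order.\\
\hline
\end{tabular}
\caption{Recovery of the order and the functions.}\label{fig:alg}
\end{figure}

\subsection{Finding the Functions}

There is no need to enumerate all functions $g$. For each $v\in G^S$, let $\hat g_{k,S}(v)$ be an element $z\in G$ that minimizes
\begin{equation}\label{eq:g}
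\sum_{a}\big|\hat P(x_k=a+z\mid x_S=v)-\hat P(x_k=a\mid x_S=0)\big|.
\end{equation}
This aligns each row of the conditional table with one reference row. For $S=\emptyset$ we take $\hat g_{k,S}=0$. The algorithm stops with failure if a required row is empty or if no candidate survives step~5.

\subsection{Computational Complexity}

There are at most $d^{2s+1}$ tables, each with at most $m^{2s+1}$ cells. Each of the $d$ rounds examines at most $d^{2s+1}$ triples $(k,S,T)$. The number of arithmetic operations is therefore
\[
O\big(s\,d^{2s+1}(n+d\,m^{2s+1})\big).
\]

\section{Evaluation of the Sample Size}

\begin{tm}\label{tm:learn}
There is a constant $K$, depending only on $\N$, such that for $0<\beta<1$ and $n\ge K^s\ln(d/\beta)$ the algorithm of Fig.~\ref{fig:alg} returns a causal order and all functions, up to additive constants, with probability at least $1-\beta$.
\end{tm}
Proof. See Appendix~\ref{ap:learn}.\hfill$\Box$

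\smallskip
Neither the logarithm of $d$ nor the exponential dependence on $s$ can be avoided.

\begin{pr}\label{pr:lower}
Let $d\ge s+2$. A procedure that finds the DAG of every such model with probability at least $1/2$ requires
\[
n\ge\frac{\ln(d-s)-2\ln2}{2\,\varepsilon^s\ln(1/\varepsilon)} .
\]
\end{pr}
Proof. See Appendix~\ref{ap:learn}.\hfill$\Box$

\section{Discussion}

The proof explains why two symbols are special. Reveal the children of $x_k$ one at a time. For condition~2 to hold, the last informative child must act on a uniform conditional law. Since $\nu_k$ is not uniform, an earlier child must have produced that law. Its other outcomes then have either a tied maximum or weights of the form $(t,1,\dots,1,t^{-1})$. Such weights are skew only when there is no entry in the middle.

The results have limits. All variables share one group, and all noise probabilities are positive. For $m\ge4$, the set $\mathcal E(G)$ is constructed by a finite procedure, but we do not claim that it is the smallest possible. The constants $c$ and $K$ come from compactness, and the bases of the exponentials in Theorem~\ref{tm:learn} and Proposition~\ref{pr:lower} are not shown to agree. We report no experiments.

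\section{Conclusion}

The sink criterion proposed for BExSAM holds under skewness alone on every finite abelian group with at least three elements, and fails on the group with two. On the larger groups it also holds when each noise law separately avoids a fixed null set. Its local form recovers every such model of bounded in-degree in polynomial time from logarithmically many samples.

\appendices
\section{The Effect of One Child}\label{ap:step}

Call $u\in\R^G$ \emph{flat} if it is constant. Call two vectors \emph{similar} if one is a permutation of the other plus a constant. The \emph{height} $H(u)=\max u-\mean u$ is the same for similar vectors, and is zero exactly for flat ones.

Let $w=\ln\nu$, let $f:G\to G$ be nonconstant, and let $u\in\R^G$. The \emph{outcomes} of $(w,f,u)$ are the $m$ vectors
\[
u_y(a)=u(a)+w(y-f(a))\qquad(y\in G).
\]
If a variable has log-probabilities $u$, then $u_y$ gives its log-probabilities, up to a constant, after a child with mechanism $f$ and noise law $\nu$ is observed to equal $y$.

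\begin{lm}\label{lm:step}
Let $m\ge2$ and let $\nu$ be skew.
\begin{itemize}
\item[(i)] If all outcomes are similar, then $f$ is bijective and $u$ is flat.
\item[(ii)] If some outcome is flat and all nonflat outcomes are similar, then one of the following holds.
\end{itemize}
\begin{itemize}
\item[($\alpha$)] $w$ is similar to $(\theta,0,\dots,0)$ for some $\theta>0$, and $m-1$ outcomes are similar to $(\theta,0,\dots,0,-\theta)$.
\item[($\beta$)] The nonempty fibres of $f$ have a common size $b\ge2$. The outcome $u_y$ is flat for $y\notin f(G)$. For $y\in f(G)$ it is not flat and attains its maximum exactly $b$ times.
\end{itemize}
\end{lm}

\noindent\emph{Proof.} After translating $w$ and adding a constant to $f$, we may assume that $w$ is largest at $0$. Skewness then reads
\begin{equation}\label{eq:w}
w(0)-w(a_1)>w(a_2)-w(a_3)\quad(a_1,a_2,a_3\ne0).
\end{equation}
In particular, the maximum of $w$ is unique. We first show that
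\begin{equation}\label{eq:miss}
y\notin f(G)\ \Longrightarrow\ H(u_z)>H(u_y)\text{ for some }z.
\end{equation}
Let $a^*$ maximize $u_y$, and put $z=f(a^*)$. The difference
\[
u_z(a)-u_y(a)=w(z-f(a))-w(y-f(a))
\]
equals $w(0)-w(y-z)$ when $f(a)=z$. By~\eqref{eq:w} it is strictly smaller for all other $a$, and such $a$ exist because $f$ is nonconstant. Passing from $u_y$ to $u_z$ therefore raises the maximum by more than it raises the mean. This proves~\eqref{eq:miss}.

(i) By~\eqref{eq:miss}, $f$ is surjective, and hence bijective. Then $\mean u_y$ does not depend on $y$, so neither does $\max u_y$. But $\max u_y\le\max u+w(0)$, with equality exactly when $f^{-1}(y)$ maximizes $u$. Equality holds for some $y$ and hence for all $y$. Thus $u$ is flat.

(ii) Let $u_{y_0}$ be flat. Subtracting a constant from $u$, we have
\[
u_y(a)=w(y-f(a))-w(y_0-f(a)).
\]
All nonflat outcomes have the same height, so~\eqref{eq:miss} shows that $u_y$ is flat whenever $y\notin f(G)$. If $z\in f(G)$ and $z\ne y_0$, then $u_z$ attains its maximum
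\begin{equation}\label{eq:top}
w(0)-w(y_0-z)>0
\end{equation}
exactly on $f^{-1}(z)$. Indeed, it is negative on $f^{-1}(y_0)$, and~\eqref{eq:w} applies on the remaining fibres. In particular, $u_z$ is not flat.

Suppose that $y_0\notin f(G)$. Then $f$ is not injective. The outcomes $u_z$ with $z\in f(G)$ are similar, so the nonempty fibres have a common size. This is case ($\beta$).

Suppose that $y_0\in f(G)$, and let $z\ne y_0$ be another value of $f$. If there were a $y\notin f(G)$, the values of $u_y$ on $f^{-1}(y_0)$ and $f^{-1}(z)$ would satisfy
\[
w(y-y_0)-w(0)<w(y-z)-w(y_0-z)
\]
by~\eqref{eq:w}, although $u_y$ is flat. Hence $f$ is bijective, and every outcome has mean zero. The numbers~\eqref{eq:top}, for $z\ne y_0$, are then heights of similar vectors, so they have a common value $\theta$. Thus $w(a)=w(0)-\theta$ for all $a\ne0$. Each $u_z$ with $z\ne y_0$ equals $\theta$ at $f^{-1}(z)$, equals $-\theta$ at $f^{-1}(y_0)$, and vanishes elsewhere. This is case ($\alpha$).\hfill$\Box$

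\smallskip
Call a set $\N$ of noise laws \emph{rigid} if the following two statements hold for all $\nu,\lambda\in\N$, all nonconstant $f$ and all $u$, where $w=\ln\nu$.
\begin{itemize}
\item[(R1)] If all outcomes are similar, then $f$ is bijective and $u$ is flat.
\item[(R2)] If every outcome is flat or similar to $\ln\lambda$, then no outcome is flat.
\end{itemize}
A member $\nu$ of a rigid set differs from each of its nonzero translates, and so is not uniform. For if $\nu(\cdot+z)=\nu$ with $z\ne0$, then a function $f$ with values $0$ and $z$, together with any nonflat $u$, violates (R1).

\begin{lm}\label{lm:rigid}
For a suitable set $\mathcal E(G)$ of the stated form, each class in Theorem~\ref{tm:classes} is rigid.
\end{lm}

\noindent\emph{Proof.} We begin with the skew laws for $m\ge3$. Lemma~\ref{lm:step}(i) gives (R1). If (R2) fails, Lemma~\ref{lm:step}(ii) shows that
\begin{equation}\label{eq:bad}
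\begin{gathered}
\ln\lambda\text{ has a tied maximum, or}\\
\ln\lambda\text{ is similar to }(\theta,0,\dots,0,-\theta).
\end{gathered}
\end{equation}
Neither is possible for a skew $\lambda$ when $m\ge3$.

(a) A \emph{pattern} consists of a nonconstant $f$, a subset $Z\subseteq G$, and a permutation $\sigma_y$ of $G$ for each $y\notin Z$. There are finitely many patterns. For a given pattern, let $\Sigma$ be the set of triples $(w,u,v)\in(\R^G)^3$ such that $u_y$ is flat for $y\in Z$ and $u_y-v\circ\sigma_y$ is flat for $y\notin Z$. This is a linear space defined over the rationals. So is its projection $W$ onto the first component, and $W$ contains the constant vectors.

For each pattern with $W\ne\R^G$, choose a nonzero integer linear form that vanishes on $W$. Add the forms $w(a_1)-w(a_2)$ and $w(a_1)+w(a_2)-2w(a_3)$ for distinct $a_1,a_2,a_3$. Let $\mathcal E(G)$ consist of the laws $\nu$ for which one of these forms vanishes at $\ln\nu$. The coefficients of each form sum to zero, so $\mathcal E(G)$ is of the stated kind.

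Let $\nu\notin\mathcal E(G)$. A violation of (R1) with this $\nu$ gives a point of $\Sigma$ for a pattern with $Z=\emptyset$. A violation of (R2) gives one for a pattern with $Z\ne\emptyset$. In both cases the pattern must have $W=\R^G$. Call a vector $w$ skew if $e^w$ is proportional to a skew law. Skew vectors form a nonempty open set.

Suppose that $Z=\emptyset$. The points of $\Sigma$ with skew $w$ form a nonempty open subset of $\Sigma$. By Lemma~\ref{lm:step}(i), $f$ is bijective and $u$ is flat on that subset. Flatness is a linear condition, so $u$ is flat on all of $\Sigma$. Hence (R1) is not violated.

Suppose that $Z\ne\emptyset$. Choose a point of $\Sigma$ whose $w$ is skew and satisfies $w(a_1)+w(a_2)=w(a_3)+w(a_4)$ only when $\{a_1,a_2\}=\{a_3,a_4\}$. Lemma~\ref{lm:step}(ii) applies to this point. Case ($\alpha$) is impossible, because $w$ has $m\ge3$ distinct values. In case ($\beta$), we have $2\le|f(G)|\le m/2$. There are thus distinct $y,y'\notin f(G)$ and distinct $z,z'\in f(G)$. Flatness of $u_y-u_{y'}$ gives
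\[
w(y-z)+w(y'-z')=w(y'-z)+w(y-z').
\]
This contradicts the choice of $w$, since $y-z$ differs from both $y'-z$ and $y-z'$. Hence (R2) is not violated, whatever $\lambda$ is.

It remains to check (R2) for a skew $\nu$ and a $\lambda\notin\mathcal E(G)$. A violation would imply~\eqref{eq:bad}, which the added forms exclude.

(b) If a law on three symbols is not geometric, then $w$ or $-w$ is skew. Replacing $(w,u)$ by $(-w,-u)$ negates all outcomes and preserves flatness and similarity. Lemma~\ref{lm:step}(i) therefore gives (R1). Case ($\beta$) cannot occur for $m=3$. In case ($\alpha$), $\ln\lambda$ is similar to $(\theta,0,-\theta)$, so $\lambda$ is geometric. This gives (R2).

(c) Every nonuniform binary law is skew, which gives (R1). Case ($\beta$) cannot occur. In case ($\alpha$), the log-odds of $\nu$ and $\lambda$ are $\theta$ and $2\theta$, which is excluded.\hfill$\Box$

\section{Proofs of Theorems~\ref{tm:main} and~\ref{tm:classes} and Proposition~\ref{pr:unique}}\label{ap:main}

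Number the variables in a causal order and fix $k$. For $k<j\le d+1$, a \emph{history at $j$} is an assignment $h$ to the variables $x_i$ with $i<j$ and $i\ne k$. Every history has positive probability. Its \emph{state} is the conditional law $\pi_h$ of $x_k$ given $h$. States at $k+1$ are translates of $\nu_k$, and histories at $d+1$ are the selections. For $j\le d$, Bayes' rule gives
\begin{equation}\label{eq:bayes}
\pi_{(h,y)}(a)\propto\pi_h(a)\,\nu_j\big(y-f_j(a,h)\big),
\end{equation}
where $(h,y)$ extends $h$ by $x_j=y$, and $f_j(a,h)$ is the value of $f_j$ at $h$ and $x_k=a$.

Call a history $h$ at $j\le d$ \emph{active} if $f_j(\cdot,h)$ is nonconstant. This can happen only when $x_j$ is a child of $x_k$, and it does happen for each child. At an active history, the logarithms of the next states are, up to constants, the outcomes of $(\ln\nu_j,f_j(\cdot,h),\ln\pi_h)$. At any other history the state does not change.

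\smallskip\noindent\textbf{(1 $\Rightarrow$ 2)} A sink has no active history. Every final state is then a translate of $\nu_k$.

\smallskip\noindent\textbf{(2 $\Rightarrow$ 1)} By Lemma~\ref{lm:rigid}, the noise laws of the children lie in a rigid set $\N$. Assume that condition~2 holds and that $x_k$ has a child. Call an active history \emph{terminal} if none of its proper extensions is active. A terminal history exists.

Let $h$ be a terminal history at $j$. The states $\pi_{(h,y)}$ do not change afterwards, so all of them are permutations of $\lambda$. By (R1), $\pi_h$ is uniform and $f_j(\cdot,h)$ is bijective. By~\eqref{eq:bayes}, $\lambda$ is a permutation of $\nu_j\in\N$.

Since $\nu_k$ is not uniform, some proper prefix of $h$ is active. Hence there are active histories that are not terminal. Let $h'$ be a longest one, and consider any next value $y$.

If neither $(h',y)$ nor any of its extensions is active, then $\pi_{(h',y)}$ is a permutation of $\lambda$. Otherwise, take a shortest active history that equals or extends $(h',y)$. It has the state $\pi_{(h',y)}$, and it is terminal by the choice of $h'$. So in this case $\pi_{(h',y)}$ is uniform.

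The second case occurs for at least one $y$, because $h'$ is not terminal. This contradicts (R2), and proves both theorems.\hfill$\Box$

\smallskip\noindent\emph{Proof of Proposition~\ref{pr:unique}.} Let $x_k$ be last in the order of the competing model, with function $f_k'$ and noise law $\nu_k'$. It satisfies condition~2, so it is a sink of the given model. Comparing conditional laws gives $\nu_k(a-f_k)=\nu'_k(a-f'_k)$ for all $a$ and all selections. Distinct translates of $\nu_k$ are different, so $f_k-f_k'$ is constant. Delete $x_k$ from both models and use induction on $d$.\hfill$\Box$

\section{Proof of Theorem~\ref{tm:local}}\label{ap:local}

The set $\N$ is rigid by Lemma~\ref{lm:rigid}. By compactness, there is $\kappa>0$ such that each $\nu\in\N$ has both $\ell_1$ distance and Kullback--Leibler divergence at least $\kappa$ from each of its nonzero translates. Conditioning successively along the causal order shows that any assignment to $i$ variables has probability at least $\varepsilon^i$.

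Let $o$ be the uniform law, and let $\mathcal O(\lambda)$ be the set of permutations of $\lambda$. Unless stated otherwise, distances between laws are in the maximum norm. Let $\pi_*$ be the random final state $P(x_k=\cdot\mid X_k)$.

\begin{lm}\label{lm:stable}
There is $c_1>0$, depending only on $\N$, such that if $x_k$ has a child and $\lambda$ is a law with $\min\lambda\ge\varepsilon/2$, then
\[
\E\dist(\pi_*,\mathcal O(\lambda))\ge c_1\varepsilon^s .
\]
\end{lm}

\noindent\emph{Proof.} For $\nu\in\N$, a nonconstant $f$ and any law $\pi$ in the closed simplex, let $\pi^y(a)\propto\pi(a)\nu(y-f(a))$. This depends continuously on $(\nu,\pi)$, and $\pi^y$ has the same support as $\pi$. We choose constants $\rho,\eta,\delta>0$, depending only on $\N$, as follows.

(C1) \emph{Every member of $\N$ is farther than $\rho$ from $o$. Moreover, if $\lambda$ is within $\rho$ of a permutation of a member of $\N$, and every $\pi^y$ is within $\rho$ of $\mathcal O(\lambda)\cup\{o\}$, then no $\pi^y$ is within $\rho$ of $o$.}

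The first part holds for small $\rho$ because $o\notin\N$. If the second failed for arbitrarily small $\rho$, a convergent subsequence of counterexamples with a common $f$ would give a violation of (R2). Fix such a $\rho$ and put $\eta=\varepsilon\rho/(2m)$.

(C2) \emph{If $\min\lambda\ge\varepsilon/2$ and every $\pi^y$ is within $\delta$ of $\mathcal O(\lambda)$, then $f$ is bijective and $\nu$ is within $\eta$ of $\mathcal O(\lambda)$.}

If this failed for arbitrarily small $\delta$, we could pass to a limit in which all $\pi^y$ lie in $\mathcal O(\lambda)$, while either $f$ is not bijective or $\dist(\nu,\mathcal O(\lambda))\ge\eta$. But (R1) then makes $f$ bijective and $\pi=o$, so that $\nu\in\mathcal O(\lambda)$. Fix such a $\delta\le\rho$, and put $c_1=\min(\delta,\varepsilon\eta)$.

For a history $h$, write
\[
D(h)=\E[\dist(\pi_*,\mathcal O(\lambda))\mid h].
\]
Given $h$, each value of the next variable has probability at least $\varepsilon$. Call a child $x_j$ \emph{good} if $\nu_j$ is within $\eta$ of $\mathcal O(\lambda)$ and each map $f_j(\cdot,h)$ is constant or bijective.

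\emph{Step 1.} Let $h$ be an active history at a good child $x_j$, and suppose that its state $\pi$ is farther than $\rho$ from $o$. We show that
\begin{equation}\label{eq:exit}
D(h)\ge\varepsilon\eta .
\end{equation}
Put $f=f_j(\cdot,h)$ and let $a^*$ maximize $\pi$. Choose $y$ so that $\nu_j(y-f(a^*))=\max\nu_j$. The numbers $\nu_j(y-f(a))$ sum to one, and each is at least $\varepsilon$. Since $\max\pi-\min\pi>\rho$,
\[
\sum_a\pi(a)\nu_j(y-f(a))\le\max\pi-\varepsilon\rho .
\]
It follows that
\[
\pi^y(a^*)\ge(1+\varepsilon\rho)\max\nu_j\ge\max\nu_j+2\eta\ge\max\lambda+\eta .
\]
By the tower property, $\E[\pi_*(a^*)\mid h,y]=\pi^y(a^*)$. Hence $D(h,y)\ge\eta$, which gives~\eqref{eq:exit}.

\emph{Step 2.} Let $h$ be any history whose state is farther than $\rho$ from $o$, and suppose that all children not yet assigned by $h$ are good. The state stays fixed until the first active history is reached, or until the end if none is reached. Conditioning on where this happens and using~\eqref{eq:exit}, we obtain
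\begin{equation}\label{eq:wait}
D(h)\ge\min\{\varepsilon\eta,\ \dist(\pi_h,\mathcal O(\lambda))\}.
\end{equation}

\emph{Step 3.} Suppose that all children are good. Some assignment to the other parents of a fixed child makes its history active, so an active history is reached with probability at least $\varepsilon^{s-1}$. The state at the first active history is a translate of $\nu_k$, and so is farther than $\rho$ from $o$. By~\eqref{eq:exit}, the expectation in the lemma is at least $\varepsilon^s\eta\ge c_1\varepsilon^s$.

\emph{Step 4.} Otherwise, let $x_j$ be the last child that is not good. There is an assignment to its other parents under which $f=f_j(\cdot,h)$ is nonconstant and the conclusion of (C2) fails for $f$ and $\nu_j$. This assignment has probability at least $\varepsilon^{s-1}$. It suffices to show that each history $h$ at $j$ that agrees with it has $D(h,y)\ge c_1$ for some $y$.

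Suppose instead that $D(h,y)<c_1$ for all $y$. If $x_j$ is the last child, then $D(h,y)$ is the distance from $\pi_{(h,y)}$ to $\mathcal O(\lambda)$, and we contradict (C2). If it is not, then a good child exists, so $\lambda$ is within $\eta\le\rho$ of a permutation of a member of $\N$. By~\eqref{eq:wait}, each $\pi_{(h,y)}$ is within $\rho$ of $o$ or within $\delta$ of $\mathcal O(\lambda)$. By (C1), the first alternative never occurs. This again contradicts (C2).\hfill$\Box$

\smallskip
We now prove the theorem. Write $\Gamma=\Gamma(k,S,g)$, and let $\lambda$ be the law of the residual.

Suppose that $x_k$ is a sink, so that $e_k$ is independent of $X_k$. If $f_k-g$ is constant, then $\Gamma=0$. If not, let $T$ be the set of parents of $x_k$. Two assignments to $x_{S\cup T}$, each of probability at least $\varepsilon^{2s}$, make the conditional law of $r$ equal to two different translates of $\nu_k$. The triangle inequality gives $\Gamma\ge\kappa\varepsilon^{2s}$.

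Suppose that $x_k$ has $\ell\ge1$ children. Put $q(a)=\lambda(a-g(x_S))$ and
\[
J=\E\sum_a\big(\pi_*(a)-q(a)\big)\big(\ln\pi_*(a)-\ln q(a)\big).
\]
We bound $J$ once from above and twice from below.

Up to a term that does not depend on $a$,
\begin{equation}\label{eq:sum}
\begin{split}
\ln\pi_*(a)={}&\ln\nu_k(a-f_k)\\
&+\sum_{j:\ x_j\text{ child of }x_k}\ln\nu_j\big(x_j-f_j|_{x_k=a}\big).
\end{split}
\end{equation}
The omitted term does not contribute to $J$. Each of the $\ell+1$ displayed terms, and also $\ln q(a)$, is a function $\varphi(a,x_{S\cup T})$ for some $T\not\ni k$ with $|T|\le s$. Each is bounded in absolute value by $B=\ln(2/\varepsilon)$. For such a function, $\E\sum_a(\pi_*(a)-q(a))\varphi(a,x_{S\cup T})$ equals
\begin{multline*}
\sum_{a,v}\varphi(a,v)\big[P(x_k=a,\,x_{S\cup T}=v)\\
-\lambda(a-g(v_S))\,P(x_{S\cup T}=v)\big],
\end{multline*}
whose absolute value is at most $B\Gamma$. Hence
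\begin{equation}\label{eq:J1}
J\le(\ell+2)B\,\Gamma .
\end{equation}

Next, $(p-p')(\ln p-\ln p')\ge(p-p')^2$ for $p,p'\in(0,1]$. Since $q\in\mathcal O(\lambda)$, Lemma~\ref{lm:stable} and Jensen's inequality give
\begin{equation}\label{eq:J2}
J\ge c_1^2\,\varepsilon^{2s}.
\end{equation}

Finally, let $b$ be uniform on $G$ and independent of all variables. As $J=\E\KL(\pi_*\|q)+\E\KL(q\|\pi_*)$ and $\min q\ge\varepsilon/2$,
\begin{align*}
J&\ge\frac\varepsilon2\,\E\sum_a\ln\frac1{\pi_*(a)}-\ln m\\
&\ge\frac{\varepsilon m}2\,\E\ln\frac{\pi_*(x_k)}{\pi_*(b)}-\ln m .
\end{align*}
Expand the last expectation by~\eqref{eq:sum}. The first term contributes $\sum_a(\nu_k(a)-1/m)\ln\nu_k(a)\ge0$. A child $x_j$ contributes
\[
\E\big[\ln\nu_j(e_j)-\ln\nu_j(e_j+z_j)\big],\qquad z_j=f_j-f_j|_{x_k=b}.
\]
Here $z_j$ is independent of $e_j$, so the contribution is at least $\kappa P(z_j\ne0)$. Some assignment to the parents of $x_j$ and some value of $b$ make $z_j$ nonzero, so $P(z_j\ne0)\ge\varepsilon^s/m$. Therefore
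\begin{equation}\label{eq:J3}
J\ge\tfrac12\kappa\,\varepsilon^{s+1}\ell-\ln m .
\end{equation}

By~\eqref{eq:J1} and~\eqref{eq:J2}, $\Gamma>0$. Eliminating $\ell$ between~\eqref{eq:J1} and~\eqref{eq:J3} gives
\[
\frac1\Gamma\le B\left(\frac2J+\frac{2}{\kappa\varepsilon^{s+1}}\Big(1+\frac{\ln m}{J}\Big)\right).
\]
By~\eqref{eq:J2}, the right side is at most $\varepsilon^{-3s}$ times a constant that depends only on $\N$.\hfill$\Box$

\section{Proofs of Theorem~\ref{tm:learn} and Proposition~\ref{pr:lower}}\label{ap:learn}

Let $\tau=\min\{c/7,\ \kappa/9,\ 1/4\}\,\varepsilon^{3s}$. Apply Hoeffding's inequality to every set of cells of every table in step~1. With probability at least
\[
1-d^{2s+1}\,2^{m^{2s+1}}e^{-n\tau^2/2},
\]
all these empirical tables are within $\ell_1$ distance $\tau$ of the true ones. This probability is at least $1-\beta$ when $n\ge K^s\ln(d/\beta)$, for a suitable $K$ depending only on $\N$.

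On this event, the following estimates hold simultaneously for all candidates, including those whose $g$ depends on the data. Each discrepancy is accurate to $3\tau$, and each residual law is accurate to $\tau$. Each row used in~\eqref{eq:g} is nonempty and is accurate to $2\tau\varepsilon^{-s}$ in $\ell_1$.

Assume inductively that only sinks have been removed. The variables in $R$ then form a model of the same kind. Let $x_k$ be one of its sinks and let $S$ be its set of parents. In~\eqref{eq:g}, the shift $z=f_k(v)-f_k(0)$ scores at most $4\tau\varepsilon^{-s}$. Every other shift scores at least $\kappa-4\tau\varepsilon^{-s}$, which is larger. Thus $\hat g_{k,S}-f_k$ is constant. This candidate survives step~5 and has $\hat\Gamma_R\le3\tau$.

Consequently, the candidate chosen in step~6 has true discrepancy at most $6\tau<c\varepsilon^{3s}$ in the model on $R$. Its residual takes each value with probability at least $3\varepsilon/4-\tau\ge\varepsilon/2$. By Theorem~\ref{tm:local}, its variable is a sink and its function is correct up to a constant. This completes the induction and proves Theorem~\ref{tm:learn}.\hfill$\Box$

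\smallskip\noindent\emph{Proof of Proposition~\ref{pr:lower}.} Choose $\nu\in\N$ and $a\in G$ with $\nu(a)=\varepsilon$, and fix $z\ne0$. Give every variable the noise law $\nu$. Let $P_0$ be the model in which all functions are zero. For $s\le i\le d-1$, let $P_i$ differ from $P_0$ only in that $f_d=z$ when $x_1,\dots,x_{s-1}$ and $x_i$ all equal $a$. These $d-s$ models have different DAGs, and
\[
\KL(P_i\|P_0)=\varepsilon^s\KL\big(\nu(\cdot-z)\|\nu\big)\le\varepsilon^s\ln(1/\varepsilon).
\]
For a uniformly random $i$, the mutual information between $i$ and the sample is thus at most $n\varepsilon^s\ln(1/\varepsilon)$. By Fano's inequality, the probability of identifying $i$ is at most
\[
\frac{n\varepsilon^s\ln(1/\varepsilon)+\ln2}{\ln(d-s)} .
\]
Requiring this to be at least $1/2$ gives the claim.\hfill$\Box$

\end{document}
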